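# A Sharp Lower Bound for Combining Biomarkers by Short-Step Gradient Ascent on the Smoothed True Positive Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Meisner, Carone, Pepe and Kerr combine biomarkers by maximizing a smoothed true positive rate under a constraint on the smoothed false positive rate. They prove consistency for a near-global maximizer, and compute with a local, gradient-based routine and a bandwidth $h$ of order $n^{-1/2}$. We determine how far this guarantee can be sharpened for gradient ascent with a short fixed step and finite precision. We assume a fixed number $p\ge2$ of biomarkers with positive, smooth, light-tailed densities, a nondegenerate optimum, and $n^{-1+\beta}\le h\le n^{-1/3-\beta}$ for some $\beta>0$. From any starting value in the basin of the optimum that is not already close to it, the true positive rate falls short of the optimum by exact order $\log n/(nh)$. At the recommended bandwidth this is $n^{-1/2}\log n$, while exact maximization of the same criterion loses only $O_P(n^{-2/3})$. From a root-$n$ consistent starting value, the same iteration at that bandwidth loses $O_P(n^{-1})$.

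*Keywords:* Bandwidth; Biomarker combinations; Gradient ascent; Local maxima; Lower bound; True positive rate.

## 1 Introduction

A test built from several biomarkers is often judged by its true positive rate (TPR) at a clinically acceptable false positive rate (FPR). Meisner et al. (2019) proposed choosing a linear combination by optimizing this measure directly. They smooth the empirical rates with a bandwidth $h$, so that a gradient-based routine can take the place of grid search. They recommend $h$ of order $n^{-1/2}$ and a starting value from robust logistic regression. Their theorem shows that the TPR of a near-global maximizer tends to the optimal TPR, but it gives no rate.

Rates are now known for exact maximization of the unsmoothed criterion, where the fitted combination loses order $n^{-2/3}$ in TPR (Huang and Sanda, 2022). One might expect gradient ascent on the smoothed criterion to do as well, at least when the population problem has a single, well-conditioned maximum.

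We show that this is false for ascent with a short fixed step, computed to finite precision. For smooth, positive, light-tailed densities with a nondegenerate optimum, and bandwidths polynomially between $n^{-1}$ and $n^{-1/3}$, the iteration is trapped by sampling noise. Unless it starts very near the optimum, its loss has exact order $\log n/(nh)$. This holds in every fixed dimension and for every pair of distributions satisfying our conditions. At $h\asymp n^{-1/2}$, consistency can therefore be improved to the rate $n^{-1/2}\log n$ and no further. We also show that trapping can help, since it preserves the accuracy of a root-$n$ consistent starting value. Both situations occur with normal biomarkers.

## 2 Background

### 2.1 Exact Maximization of the TPR

Without distributional assumptions, the minimax rate for this problem is $n^{-1/2}$ up to logarithmic factors (Kalan and Kpotufe, 2024). Under smoothness and curvature conditions, Huang and Sanda (2022) established cube-root asymptotics, in the sense of Kim and Pollard (1990), for the empirical maximizer. Huang (2026) refined that analysis and noted that little beyond consistency is known for the smoothed method. Osom et al. (2026) obtained consistency for a smoothed method with a constraint on the positive predictive value.

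For the related maximum score problem, Horowitz (1992) showed that bandwidths much larger than $n^{-1/3}$ improve on the cube-root rate. All of these results concern global or near-global optimizers.

### 2.2 Local Optimization of Empirical Criteria

For a fixed smooth loss, empirical and population criteria have essentially the same stationary points (Mei et al., 2018). For rough losses, sampling creates spurious local optima, and Zhang et al. (2017) and Jin et al. (2018) designed randomized algorithms to escape them. Existing lower bounds concern worst-case perturbations (Jin et al., 2018) or worst-case point sets (Munteanu et al., 2026). We are not aware of an earlier result giving the accuracy at which ascent on a criterion of the present kind stops in a typical sample.

With two biomarkers the search is one-dimensional, and a continuous ascent must stop at the first local maximum. This resembles the pinning of a driven particle in a random landscape (Le Doussal and Wiese, 2009). With three or more biomarkers the path can go around local maxima, so counting them gives no lower bound. Moreover, the path and the maxima depend on the same observations, and each observation affects the criterion along an entire hypersurface.

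We handle this by modifying the sample so as to create a trap without changing the earlier path. Counting arguments based on local modification are familiar from Kesten (1963) and Aizenman and Grimmett (1991). Our uniform kernel bounds are of a standard type (Giné and Guillou, 2002), and Appendix C borrows the second-moment method for mixtures from minimax testing (Ingster and Suslina, 2003).

## 3 Methodology

### 3.1 Description

We observe $p\ge2$ biomarkers $X_{dj}$, $j=1,\dots,n_d$, in controls ($d=0$) and cases ($d=1$). Let $n=n_0+n_1$ and $q=p-1$, and fix the acceptable FPR $t\in(0,1)$. We parameterize combinations of unit length by
$$\theta(a)=\frac{b_0+\Gamma a}{\|b_0+\Gamma a\|},\qquad a\in\mathbb R^q,$$
where $(b_0,\Gamma)$ is a fixed invertible $p\times p$ matrix. The rates and their smoothed estimates are
$$G_d(a,\delta)=P\{\theta(a)^\top X_{d1}>\delta\},\qquad S_d(a,\delta)=\frac1{n_d}\sum_j\Phi\left\{\frac{\theta(a)^\top X_{dj}-\delta}{h}\right\},$$
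where $\Phi$ is the standard normal distribution function, with density $\phi$. Thus $G_0$ is the FPR and $G_1$ is the TPR.

Define thresholds by $G_0\{a,\delta(a)\}=t$ and $S_0\{a,\delta_n(a)\}=t+\alpha$. The deterministic relaxation $\alpha\in[0,1/n_0]$ includes the value $1/(2n_0)$ used by Meisner et al. (2019). Put
$$M(a)=G_1\{a,\delta(a)\},\qquad M_n(a)=S_1\{a,\delta_n(a)\}.$$
Since $S_0$ and $S_1$ decrease in $\delta$, their constrained problem amounts to maximizing $M_n$. If $a^*$ is the optimal parameter, we call $\Delta(a)=M(a^*)-M(a)$ the *deficit* of $a$. It compares combinations at a true FPR of exactly $t$.

We study the iteration
$$a_{k+1}=\big[a_k+\eta\nabla M_n(a_k)\big]_\zeta,\qquad a_0\in\zeta\mathbb Z^q. \tag{3.1}$$
Here $\eta$ is the step size, and $[\cdot]_\zeta$ rounds each coordinate to the nearest multiple of $\zeta$, with a fixed rule for ties. Throughout, we write
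$$s=\{\log n/(nh)\}^{1/2}.$$

### 3.2 Asymptotic Properties

We use the following conditions.

1. The cases and controls are independent random samples, and $n_1/n_0\to\rho\in(0,\infty)$.
2. Their distributions $F_d$ have positive, continuously differentiable densities with $f_d(x)+\|\nabla f_d(x)\|\le Ce^{-\|x\|/C}$ for some $C$.
3. The combination $\theta(a^*)$ has the largest TPR at FPR $t$ among linear combinations, and $\nabla^2M(a^*)$ is negative definite. The point $a^*$ is interior to a compact set $\mathcal A$ containing no other stationary point of $M$. The *basin* is $\mathcal A_0=\{a\in\mathcal A:M(a)\ge m_0\}$, where $\max_{\partial\mathcal A}M<m_0<M(a^*)$.
4. For a fixed $\beta\in(0,1/3)$, the bandwidth satisfies $n^{-1+\beta}\le h\le n^{-1/3-\beta}$.
5. For a fixed $\nu\ge3$, the precision is $\zeta=n^{-\nu}$. Both $h$ and $\eta$ are multiples of $\zeta$, and $n\zeta\le\eta\le\eta_0h/s$.

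**Theorem 1.** *Suppose conditions (1)–(3) hold, and fix $\beta$, $\nu$ and $Q>0$. There are constants $\eta_0,c,C>0$ such that, for all large $n$, the following statements hold with probability at least $1-n^{-Q}$, simultaneously for all $(h,\eta)$ satisfying conditions (4)–(5) and all $a_0\in\mathcal A_0\cap\zeta\mathbb Z^q$:*

*(a) iteration (3.1) reaches a fixed point $\hat a$, and $\Delta(\hat a)\le C\log n/(nh)$; and*

*(b) if $\|a_0-a^*\|\ge s$, then $\Delta(a_k)\ge c\log n/(nh)$ for every $k\ge0$.*

Part (b) is our main result. Because the theorem is simultaneous, $h$, $\eta$ and $a_0$ may all depend on the data. From now on, $\eta_0$ is the constant for $Q=2$. The next statement concerns the operating characteristics at the estimated threshold, which are the quantities in the theorem of Meisner et al. (2019).

**Corollary 1.** *Suppose conditions (1)–(5) hold. Suppose also that, almost surely, $n^{1/2}h$ has a finite positive limit and $a_0$ converges to an interior point of $\mathcal A_0$ other than $a^*$. Then, almost surely, the fitted rule $(\theta(\hat a),\delta_n(\hat a))$ satisfies*
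$$\mathrm{FPR}-t=O\{(\log n/n)^{1/2}\},\qquad M(a^*)-\mathrm{TPR}\asymp n^{-1/2}\log n.$$

This slow rate is due to the local search, and it depends on where the search begins.

**Theorem 2.** *Under conditions (1)–(5), with $h=O_P(n^{-1/2})$:*

*(a) any maximizer of $M_n$ over $\mathcal A$ has deficit $O_P(n^{-2/3})$; and*

*(b) if $a_0-a^*=O_P(n^{-1/2})$, then iteration (3.1) satisfies $\sup_k\Delta(a_k)=O_P(n^{-1})$.*

Theorem 1 is proved in Appendix B by means of four lemmas. Lemma 1 bounds the noise in $\nabla M_n$ by a multiple of $s$. Lemma 2 shows that noise of this size occurs only at sparse locations, so the path moves within a narrow cone. Lemma 3 shows that extremely small changes in the gradient do not affect rounding.

Lemma 4 is the central step. A path that travels far has many places at which a few added cases would trap it without altering its distant past. At distance $\kappa s$ from $a^*$, adding these cases changes probabilities by a factor of at most $n^{C\kappa}$. For small $\kappa$, this is outweighed by the number of places available.

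Theorem 2 is proved in Appendix C. Its part (a) follows from the usual cube-root argument and is included for comparison.

### 3.3 Implementation Details

Lemma 1 bounds the curvature of $M_n$ by a multiple of $s/h$. Condition (5) therefore imposes the customary requirement that the step size be at most a fixed fraction of the inverse of this bound. The smallness of $\eta_0$ serves only to make the iteration monotone and keep it in $\mathcal A$. The proof of the lower bound applies for any fixed $\eta_0$, for as long as the iterates remain in $\mathcal A$.

The exponent $\nu$ may be arbitrarily large. Rounding halts the iteration only where the gradient is $O(1/n)$, far below $s$. The kernel is not truncated, and the choice of $\Gamma$ allows any fixed linear preconditioning. Neither early stopping nor multiple starting values can avoid the lower bound, unless one of those values is already within $s$ of the optimum.

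## 4 Application to Conditionally Normal Biomarkers

Let $F_d=N(\mu_d,\Sigma_d)$, with $\Sigma_d$ positive definite, and put $\mu=\mu_1-\mu_0$. Suppose that $t<1/2$ and that the optimal TPR exceeds $1/2$. Proposition 1 in Appendix A verifies conditions (2)–(3), and the basin can be chosen to contain any given combination whose TPR exceeds $1/2$.

If $\Sigma_0=\Sigma_1$, the linear logistic model holds, and logistic regression is root-$n$ consistent for the optimal direction. Starting there with $h\asymp n^{-1/2}$ gives a deficit of $O_P(n^{-1})$ by Theorem 2(b).

Now suppose that $\Sigma_0^{-1}\mu$ and $\Sigma_1^{-1}\mu$ are not proportional. Consider any starting rule that does not use $t$ and converges almost surely to a fixed direction. Ordinary and robust logistic regression do not use $t$. By Proposition 1, the limiting direction is optimal for at most one $t$. At every other $t<1/2$ where its TPR exceeds $1/2$, Corollary 1 gives a loss of exact order $n^{-1/2}\log n$.

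The table summarizes the deficits for $h\asymp n^{-1/2}$.

| Computation | Deficit |
|---|---|
| Iteration (3.1), inconsistent start in the basin | exact order $n^{-1/2}\log n$ |
| Exact maximization over $\mathcal A$ | $O_P(n^{-2/3})$ |
| Iteration (3.1), root-$n$ consistent start | $O_P(n^{-1})$ |

## 5 Discussion

For small bandwidths, the accuracy of a smoothed biomarker combination depends on how it is computed. Under our conditions, short-step ascent remains consistent when its starting value is wrong. However, its loss is then polynomially larger than that of exact maximization, and this is the situation that motivates maximizing the TPR directly. Numerical convergence does not reveal the problem, since the iteration stops with a nearly zero gradient. Increasing the bandwidth from $n^{-1/2}$ to $n^{-1/3-\beta}$, with $\beta$ small, reduces the deficit to order $n^{-2/3+\beta}\log n$.

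Our lower bound concerns iteration (3.1) and is not a minimax bound over all procedures. It does not cover long steps, momentum, or quasi-Newton solvers such as the one in `Rsolnp` used by Meisner et al. (2019), which may jump over traps. It also does not cover heavy-tailed biomarkers or growing $p$. Because the constants are not explicit, it does not quantify the loss at a particular sample size. Whether a solver with line search can attain the cube-root rate at this bandwidth remains open.

## Appendix A

**Proposition 1.** *Let $F_d=N(\mu_d,\Sigma_d)$, with $\Sigma_d$ positive definite and $\mu=\mu_1-\mu_0\neq0$. Take $b_0=\mu/\|\mu\|$, and let the columns of $\Gamma$ be a basis of $\mu^\perp$.*

*(a) If $t<1/2$ and the optimal TPR exceeds $1/2$, conditions (2)–(3) hold with $\mathcal A=\{M\ge1/2\}$ and any $m_0\in(1/2,M(a^*))$.*

*(b) If $\Sigma_0^{-1}\mu$ and $\Sigma_1^{-1}\mu$ are not proportional, no direction is optimal for two values of $t$.*

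*Proof.* Condition (2) is immediate. Put $z=\Phi^{-1}(1-t)$ and $\sigma_d(b)=(b^\top\Sigma_db)^{1/2}$. The TPR of $b$ at FPR $t$ is $\Phi\{\psi(b)\}$, where
$$\psi(b)=\{\mu^\top b-z\sigma_0(b)\}/\sigma_1(b).$$

For (a), $z>0$. Every direction with $\psi\ge0$ has $\mu^\top b>0$, and so is represented by some $b=b_0+\Gamma a$. On this hyperplane $\mu^\top b=\|\mu\|$, so $\mathcal A$ is compact. Each $\sigma_d$ has a positive definite Hessian in $a$.

Let $a\in\mathcal A$ be stationary, with value $\psi=y\ge0$. The function $\|\mu\|-z\sigma_0-y\sigma_1$ and its gradient vanish at $a$, and its Hessian is everywhere negative definite. Hence $a$ is the unique maximizer of $\psi$, and $\nabla^2M(a)$ is negative definite.

For (b), an optimal direction $b$ with $\psi(b)=y$ satisfies
$$\mu=z\Sigma_0b/\sigma_0(b)+y\Sigma_1b/\sigma_1(b).$$
If this holds for two values of $z$, subtraction shows that $\Sigma_0b$ and $\Sigma_1b$ are proportional. Both are then proportional to $\mu$, contrary to the assumption. ∎

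## Appendix B

We first fix conventions, and then state and prove the four lemmas.

Constants $c,C>0$ may change from line to line and may depend on $Q$. They do not depend on $n$, $h$, $\eta$ or $a_0$, and all assertions are for large $n$. In the lemmas, $(h,\eta)$ is a fixed pair, conditions (1)–(5) hold, and $\eta_0$ is arbitrary. Condition (4) gives
$$nh\ge n^\beta,\qquad s\ge n^{-1/3},\qquad s\to0,\qquad n^\beta h/s\to0.$$
Put $L=(\log n)^{2/3}$ and $\chi=\exp\{-(\log n)^{7/6}\}$.

Let $\mathcal B$ be a closed ball containing the unit neighborhood of $\mathcal A$. Let $\mathcal K=\mathcal B\times[-T,T]$, where $T=1+\max_{\mathcal B}|\delta(a)|$. Write $\omega=(a,\delta)$, and let $J(a)$ be the Jacobian of $\theta(a)$. Its columns form a basis of $\theta(a)^\perp$.

The derivatives $-\partial_\delta G_d$ and $\nabla_aG_d$ are the integrals of $f_d(x)$ and $J(a)^\top xf_d(x)$ over the hyperplane $\theta(a)^\top x=\delta$. Condition (2) permits one more differentiation. Thus $G_d$ has bounded, continuous first and second derivatives on $\mathcal B\times\mathbb R$, and $\partial_\delta G_0\le-c$ on $\mathcal K$. Also,
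$$\mathbb ES_d(a,\delta)=\int G_d(a,\delta+hu)\phi(u)\,du.$$
Consequently, $\mathbb ES_d$ and its gradient are within $Ch$ of $G_d$ and its gradient, and its Hessian is bounded. We write $N_d=S_d-\mathbb ES_d$.

In the *Poisson model*, the number of cases is Poisson with mean $n_1$, while $S_1$ keeps the divisor $n_1$. Lemmas 1–3 hold in both the original and Poisson models. In either model, if $|Y|\le b$ and $n_d\mathbb EY(X_{d1})^2\le V$, Bernstein's inequality gives
$$P\Big\{\Big|\sum_jY(X_{dj})-n_d\mathbb EY\Big|>x\Big\}\le2\exp\{-x^2/(2V+2bx)\}. \tag{B.1}$$

Finally, consider a step from $a$ to $a'$. Since $a$ is itself a lattice point, $\|a'-a-\eta\nabla M_n(a)\|\le\|\eta\nabla M_n(a)\|$. Squaring gives $\nabla M_n(a)^\top(a'-a)\ge\|a'-a\|^2/(2\eta)$. If $\eta\|\nabla^2M_n\|\le1/2$ on the segment, it follows that
$$M_n(a')\ge M_n(a)+\|a'-a\|^2/(4\eta). \tag{B.2}$$

**Lemma 1.** *For each $Q>0$, with probability at least $1-n^{-Q}$, uniformly on $\mathcal B$,*
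$$|\delta_n-\delta|+|M_n-M|\le C\{(\log n/n)^{1/2}+h\},$$
$$\|\nabla\delta_n-\nabla\delta\|+\|\nabla M_n-\nabla M\|+h\|\nabla^2\delta_n\|+h\|\nabla^2M_n\|\le Cs.$$

*Proof.* For $k=1,2,3$, any partial derivative of $S_d$ of order $k$, multiplied by $h^{k-1}$, has the form $(n_dh)^{-1}\sum_jY_\omega(X_{dj})$, where
$$|Y_\omega(x)|\le C(1+\|x\|)^3\exp[-\{\theta(a)^\top x-\delta\}^2/(4h^2)]. \tag{B.3}$$
Hence $\mathbb EY_\omega^2\le Ch$. We may truncate at $\|x\|\le\log^2n$ and assume that there are at most $2n$ cases. The resulting errors in probabilities and expectations are smaller than every power of $1/n$.

Apply (B.1), with $V=Cnh$ and $b=C\log^6n$, on a net of mesh $n^{-5}$ in $\mathcal K$. Derivatives of order at most four are bounded by $n^4$, so the bounds extend from the net. Treating $S_d$ itself in the same way, we obtain, with the required probability,
$$|N_d|\le C(\log n/n)^{1/2},\qquad h^{k-1}\|\nabla^kN_d\|\le Cs\quad(k=1,2,3) \tag{B.4}$$
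on $\mathcal K$. The first assertion follows because $\partial_\delta G_0\le-c$ and $S_0$ decreases in $\delta$.

Implicit differentiation gives
$$\nabla\delta_n=-\nabla_aS_0/\partial_\delta S_0,\qquad \nabla M_n=\nabla_aS_1+\partial_\delta S_1\,\nabla\delta_n.$$
Compare these with their population versions, and differentiate once more. With $\mathcal N=\sum_d(\|\nabla N_d\|+h\|\nabla^2N_d\|)$, we find
$$\|\nabla M_n(a)-\nabla M(a)\|+h\|\nabla^2M_n(a)\|\le C\mathcal N\{a,\delta_n(a)\}+o(s). \tag{B.5}$$
The same bound holds for $\delta_n$. Now use (B.4). ∎

**Lemma 2.** *For each $\xi,Q>0$, there is an integer $K$ such that the following holds with probability at least $1-n^{-Q}$. In every ball of radius $L^3h$ contained in $\mathcal A$, the set on which*
$$\|\nabla M_n-\nabla M\|+h\|\nabla^2M_n\|>\xi s$$
*can be covered by $K$ balls of radius $Kh$.*

*Proof.* We first show that, for every integer $m\ge2$,
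$$\mathbb E|Y_\omega Y_{\omega'}|\le Ch/m\qquad\text{if }\|\omega-\omega'\|\ge m^2h, \tag{B.6}$$
with $C$ independent of $m$.

If $\|a-a'\|\ge mh$, the sine of the angle between $\theta(a)$ and $\theta(a')$ is at least $cmh$. Integrate the product of the bounds (B.3) over the orthogonal complement of these vectors, and then change variables to the two linear forms. The result is at most $Ch^2/(mh)$.

Otherwise, $|\delta-\delta'|\ge m^2h/2$. For $\|x\|\le cm$, the two affine forms in (B.3) then differ by at least $m^2h/4$, so this region contributes at most $Che^{-cm^4}$. Its complement contributes at most $Che^{-cm}$. This proves (B.6).

Work on the event (B.4), where $\mathcal N$ has Lipschitz constant at most $Cs/h$. Take a grid in $\mathcal K$ whose mesh is a sufficiently small constant times $h$. By (B.5), each point $a$ of the set in the lemma has a grid point within $h$ of $(a,\delta_n(a))$ at which some entry of $\nabla N_d$ or $h\nabla^2N_d$ exceeds $\xi's$ in absolute value. Here $\xi'>0$ depends on $\xi$. Call this grid point *marked*, and let its *type* record the group, entry and sign. There are boundedly many types.

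Consider $m$ grid points with mutual distances at least $m^2h$. By (B.6), the sum of the corresponding functions $Y_\omega$ has second moment at most $Cmh$. If all the points are marked with the same type, the centered sample sum exceeds $m\xi'n_dhs$ in absolute value. By (B.1), this has probability at most $2n^{-cm\xi'^2}$.

For fixed $m$, there are at most $n^{p+1}$ such configurations of diameter $O(L^3h)$. Choose $m$ large enough to exclude them all by a union bound. In any ball of radius $O(L^3h)$, a maximal $m^2h$-separated set of marked points of one type then has fewer than $m$ elements. Since $\delta_n$ is Lipschitz, projecting onto the $a$ coordinates gives the required cover. ∎

**Lemma 3.** *For each $Q>0$, with probability at least $1-n^{-Q}$, every coordinate of $\eta\nabla M_n(a)$ is more than $\chi$ away from $\zeta(\mathbb Z+1/2)$, for all $a\in\mathcal A\cap\zeta\mathbb Z^q$.*

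*Proof.* Condition on the controls. By Lemma 1, we may assume that $|\delta_n|\le T$ on $\mathcal A$. Fix $a$. Except with probability $e^{-cnh}$, some case $X$ satisfies $|\theta(a)^\top X-\delta_n(a)|\le h$.

Condition on the number of cases, on all their projections along $\theta(a)$, and on all cases other than the first such $X$. A given coordinate of $\eta\nabla M_n(a)$ then equals $c_0+c_1W$, where $c_1\ge c\eta/(nh)\ge c\zeta$ and $W$ is a coordinate of $J(a)^\top X$. By condition (2), the conditional density of $W$ is at most $Ce^{-|w|/C}$.

Summing over the points of $\zeta(\mathbb Z+1/2)$ bounds the conditional probability of failure by
$$C(\chi/c_1)(1+c_1/\zeta)\le C\chi/\zeta.$$
There are $O(\zeta^{-q})$ values of $a$, and $\chi$ is smaller than every power of $1/n$. ∎

**Lemma 4.** *For each $Q>0$, there is $\kappa\in(0,1/2)$ such that the following holds with probability at least $1-n^{-Q}$. From every lattice point $a_0$ with $\kappa s\le\|a_0-a^*\|\le2\kappa s$, all iterates stay within $n^\beta h$ of $a_0$.*

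*Proof.* There are at most $n^{\nu q}$ starting values, and a Poisson variable with mean $n_1$ equals $n_1$ with probability at least $1/(3\sqrt n)$. It therefore suffices to bound the failure probability by $n^{-Q'}$, where $Q'=Q+\nu q+1$, for a fixed $a_0$ in the Poisson model.

Put $\epsilon=1/(100q)$. We will choose a large constant $R$ depending only on $q$, then a small $\kappa$, and then $K$ from Lemma 2.

Let $\gamma=\|\nabla M(a_0)\|$ and $v=\nabla M(a_0)/\gamma$. Condition (3) gives $c\kappa s\le\gamma\le C\kappa s$. Rescale by
$$y=(a-a_0)/h,\qquad \Psi(y)=M_n(a_0+hy)/(h\gamma),\qquad \tau=\eta\gamma/h\le C\eta_0\kappa.$$
We take $\kappa$ small enough that $\tau\le1$. The iteration becomes
$$y_0=0,\qquad y_{k+1}=y_k+\tau\{\nabla\Psi(y_k)+e_k\},\qquad\|e_k\|\le n^{-1/2}.$$
We must show that it stays in $\mathcal W=B(0,n^\beta)$, where $B(z,r)$ denotes a closed ball.

Call $y$ *quiet* if $\|\nabla\Psi(y)-v\|\le\epsilon$ and $\|\nabla^2\Psi(y)\|\le\epsilon$. On $\mathcal W$ we have $\nabla M(a_0+hy)=\gamma\{v+o(1)\}$. Let $\mathcal G$ be the intersection of the events in Lemmas 1–3, with exponent $Q'+1$ and $\xi$ a small multiple of $\epsilon\kappa$. On $\mathcal G$, the nonquiet points of $\mathcal W$ in any ball of radius $L^3$ are covered by $K$ balls of radius $K$. Enlarge $K$ so that, on $\mathcal G$, every step from $\mathcal W$ has length at most $K$.

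*Step 1: the path lies in a cone.* Let
$$\mathcal C=\{x:\|x-(v^\top x)v\|\le3\epsilon\,v^\top x\},$$
and let $\mathcal C'$ be the same cone with $2\epsilon$ in place of $3\epsilon$. A step from a quiet point belongs to $\mathcal C'$ and increases $v^\top y$ by at least $\tau/2$. We claim that, on $\mathcal G$, if $y_0,\dots,y_{k-1}\in\mathcal W$, then
$$y_k-y_j\in\mathcal C+B(0,3K^2)\qquad(j\le k). \tag{B.7}$$

Suppose first that $y_j,\dots,y_{k-1}$ lie in one ball of radius $L^3$. Follow these iterates. Whenever one lies in a covering ball, skip to the iterate following the last visit to that ball before time $k$. There are at most $K$ skips, each with displacement at most $3K$. All other steps start at quiet points. Thus $y_k-y_j\in\mathcal C'+B(0,3K^2)$.

In general, cut the path whenever it leaves the ball of radius $L^3$ about the previous cut. Each piece except the last has displacement at least $L^3$, so its displacement belongs to $\mathcal C$ for large $n$. Summing proves (B.7).

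*Step 2: possible locations for a trap.* Let $E_i$ be the event that the path reaches $\{v^\top y\ge iL^2\}$ before leaving $\mathcal W$. These events decrease in $i$. Put $I=\lfloor n^\beta/(4L^2)\rfloor$. By (B.7), on $\mathcal G$ the path cannot leave $\mathcal W$ unless $E_I$ occurs.

Fix $i<I$ and suppose that $E_{i+1}\cap\mathcal G$ occurs. Consider the first iterates to reach the levels $iL^2+10lL$, for $l=1,\dots,K+1$. The balls of radius $3L$ about them are more than $2K$ apart. By (B.7), they lie in $\mathcal W$ and in a common ball of radius $L^3$. At least one is therefore entirely quiet.

Its center $y_k$ satisfies
$$iL^2+L\le v^\top y_k\le(i+1)L^2-L,$$
and every $l\le k$ has $v^\top y_l\le v^\top y_k$ and $\|y_l\|\le n^\beta/2$. For $z\in\mathbb Z^q\cap\mathcal W$, let $A_z$ be the event that $\mathcal G$ occurs and some iterate with these properties satisfies
$$\|z-y_k-Rv/4\|\le\sqrt q.$$
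Then $E_{i+1}\cap\mathcal G\subset\bigcup_zA_z$, and the union has at most $n^q$ terms.

*Step 3: adding cases.* Fix $z$. Extend $v$ to an orthonormal basis $v,v_2,\dots,v_q$, and put
$$\mathcal V=\{v\}\cup\{v\pm\sqrt q\,v_l:2\le l\le q\}.$$
For $x\in\mathbb R^p$ and $w\in\mathcal V$, define
$$\ell_x(y)=\{\theta(a_0+hy)^\top x-\delta_n(a_0+hy)\}/h,$$
$$U_w=\{x:|\ell_x(z)|\le1,\ \|J(a_0)^\top x-\nabla\delta(a_0)+w\|\le\epsilon\}.$$
These disjoint sets depend on the data only through the controls. We condition on controls for which the bounds on $\delta_n$ in Lemma 1 hold, since otherwise $A_z$ is impossible.

The linear map $x\mapsto(\theta(a_0+hz)^\top x,J(a_0)^\top x)$ and its inverse are uniformly bounded. Hence the $U_w$ lie in a fixed compact set and $F_1(U_w)\ge ch$, with constants independent of $\kappa$. For $x\in U_w$ and $y\in\mathcal W$, Lemma 1 gives $\|\nabla\ell_x(y)+w\|\le2\epsilon$ and $\|\nabla^2\ell_x(y)\|\le1$. In particular,
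$$|\ell_x(y)-w^\top(z-y)|\le1+2\epsilon\|z-y\|. \tag{B.8}$$

Put $m=\lceil4Rn_1h\gamma\rceil$ and $\lambda=m/(n_1h\gamma)\in[4R,5R]$. For each $w$, add $m$ independent cases drawn from $F_1(\cdot\mid U_w)$. The threshold $\delta_n$ is unchanged. Up to an additive constant, $\Psi$ becomes $\Psi-H$, where
$$H(y)=\frac\lambda m\sum_{x\text{ added}}\Phi\{-\ell_x(y)\}.$$

Suppose that $y\in\mathcal W$ satisfies $\|z-y\|\ge R/5$ and $z-y\in\mathcal C+B(0,\epsilon\|z-y\|)$. Our choice of $\epsilon$ gives $w^\top(z-y)\ge0.9\|z-y\|$ for every $w\in\mathcal V$. Then (B.8) gives $\ell_x(y)\ge\|z-y\|/2$ for every added case, and so
$$H(y)+\|\nabla H(y)\|\le C_qR\exp(-\|z-y\|^2/8). \tag{B.9}$$
Here and below, $C_q$ depends only on $q$.

*Step 4: the new path reaches the trap.* Suppose the original sample is in $A_z$, and denote the iterates for the enlarged sample by $y_l^+$. Let $j$ be the first index with $v^\top y_j\ge v^\top y_k-L$.

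For $l<j$, (B.7) shows that $z-y_l\in\mathcal C+B(0,3K^2+\sqrt q)$ and $\|z-y_l\|\ge L$. By (B.9), the added cases change $\eta\nabla M_n(a_l)$ by at most $C_qRe^{-L^2/8}<\chi$. Lemma 3 and induction give $y_l^+=y_l$ for all $l\le j$.

For $j\le l\le k$, (B.7) gives first $v^\top y_l\ge v^\top y_j-3K^2$ and then $\|y_l-y_k\|\le2L$. These iterates and their unit neighborhoods are therefore quiet. Hence $y_k-y_l\in\mathcal C$ and
$$v^\top(y_k-y_l)\ge(k-l)\tau/2,\qquad(k-j)\tau\le2L.$$

Write $u_l=(k-l)\tau$ and $g_l=\|y_l^+-y_l\|$. If $g_l\le1$ and $R$ is large, (B.9) applies at $y_l^+$, with $\|z-y_l^+\|\ge R/5+u_l/2$. It follows that
$$g_{l+1}\le(1+\tau)g_l+\tau\{C_qRe^{-R^2/200-u_l^2/32}+2n^{-1/2}\}.$$
Since $g_j=0$, induction bounds every $g_l$, $j\le l\le k$, by
$$\sum_{l=j}^{k-1}\tau e^{u_l}\{C_qRe^{-R^2/200-u_l^2/32}+2n^{-1/2}\}\le C_qRe^{-R^2/200}+4Le^{2L}n^{-1/2}.$$
For large $R$ and $n$ this is at most one, which closes the induction.

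*Step 5: the new path stays in the trap.* Put $V(y)=\Psi(y)-\Psi(z)-H(y)$. The ball $B(z,R+1)$ is quiet for the original sample, so on this ball
$$|V(y)-v^\top(y-z)+H(y)|\le\epsilon(R+1).$$
The point $y_k^+$ is within $\sqrt q+1$ of $z-Rv/4$, and $H(y_k^+)\le1$ by (B.9). Thus $V(y_k^+)\ge-R/3$ for large $R$.

We claim that $V<-R/3$ on the shell $R\le\|y-z\|\le R+1$. This is immediate if $v^\top(y-z)\le-R/2$, since $H\ge0$.

Otherwise, some $w\in\mathcal V$ has $w^\top(y-z)\ge R/4$. Indeed, if $w=v$ does not, the component of $y-z$ orthogonal to $v$ has length at least $\sqrt3R/2$. One of the other vectors then gives at least $(\sqrt3-1)R/2$. By (B.8), all $m$ cases added to this $U_w$ have $\ell_x(y)\le0$. Therefore $H(y)\ge2R$, and
$$V(y)\le(1+\epsilon)(R+1)-2R<-R/3.$$

On $B(z,R+1)$, both $\|\nabla V\|$ and $\|\nabla^2V\|$ are at most $C_qR$. Choose $\kappa$ so small that $C_qR\tau\le1/2$. Steps from $B(z,R)$ then have length at most one and, by (B.2), do not decrease $V$. They can neither land in the shell nor cross it. Hence $y_l^+\in B(z,R)$ for all $l\ge k$.

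The enlarged sample thus belongs to the event $T_z$ that $E_i\setminus E_{i+1}$ occurs and the path eventually remains in $B(z,R)$. Any sample belongs to at most $(2R+1)^q$ of these events.

*Step 6: counting.* Given the controls, the number $Z_w$ of cases in $U_w$ is Poisson with mean $\mu_w\ge cnh$. By (B.1), there is $C_1$, independent of $\kappa$, such that
$$P\{Z_w>\mu_w+C_1(\mu_w\log n)^{1/2}\text{ for some }w\}\le n^{-Q'-q-1}.$$
The law of the enlarged sample has density
$$\prod_w Z_w(Z_w-1)\cdots(Z_w-m+1)/\mu_w^m$$
with respect to the original law. Since $m\le C\kappa(nh\log n)^{1/2}$, on the set where every $Z_w\le\mu_w+C_1(\mu_w\log n)^{1/2}+m$ this density is at most
$$\prod_w\exp\{C_1m(\log n/\mu_w)^{1/2}+m^2/\mu_w\}\le n^{C_2\kappa}.$$
The constant $C_2$ is also independent of $\kappa$. By Steps 4 and 5, after averaging over the controls,
$$P(A_z)\le n^{C_2\kappa}P(T_z)+n^{-Q'-q-1}.$$

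Take $\kappa\le\beta/(4C_2)$ and sum over $z$. With $\pi_n=4n^{-Q'-1}$, we obtain
$$P(E_{i+1})\le\pi_n+n^{\beta/2}\{P(E_i)-P(E_{i+1})\}.$$
Equivalently,
$$P(E_{i+1})-\pi_n\le(1+n^{-\beta/2})^{-1}\{P(E_i)-\pi_n\}.$$
The probability of leaving $\mathcal W$ is therefore at most
$$P(\mathcal G^c)+\pi_n+(1+n^{-\beta/2})^{-I}\le n^{-Q'},$$
because $I$ has order $n^\beta/L^2$. ∎

*Proof of Theorem 1.* There are at most $n^{2\nu}$ pairs $(h,\eta)$. Apply Lemmas 1 and 4 with exponent $Q+2\nu+1$, and work on the intersection of their events. Choose $\eta_0$ from Lemma 1 so that $\eta\|\nabla^2M_n\|\le1/2$ on $\mathcal B$.

By condition (3), on $\mathcal A$,
$$\|\nabla M(a)\|\asymp\|a-a^*\|,\qquad\Delta(a)\asymp\|a-a^*\|^2. \tag{B.10}$$
A step from $a_k\in\mathcal A$ thus satisfies
$$\|a_{k+1}-a_k\|\le C\eta(\|a_k-a^*\|+s), \tag{B.11}$$
where $\eta\to0$. By (B.2) and Lemma 1, $M(a_k)\ge m_0-o(1)$ up to and including any first exit from $\mathcal A$. An exit point would be within $o(1)$ of $\partial\mathcal A$, contradicting the choice of $m_0$. The iterates therefore remain in $\mathcal A$.

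This set contains finitely many lattice points, and each nonzero step increases $M_n$. The iteration consequently reaches a fixed point, where $\|\nabla M_n(\hat a)\|\le\sqrt q\,\zeta/\eta\le\sqrt q/n$. Lemma 1 and (B.10) give part (a).

For part (b), consider the first iterate, if any, at distance less than $2\kappa s$ from $a^*$. By (B.11), its distance is at least half that of its predecessor, and hence at least $\kappa s$. Lemma 4 holds simultaneously for all lattice points, so it applies with this iterate as the starting value. All later iterates stay within $n^\beta h\le\kappa s/2$ of it. Thus $\|a_k-a^*\|\ge\kappa s/2$ for every $k$, and (B.10) completes the proof. ∎

*Proof of Corollary 1.* With $Q=2$, the Borel–Cantelli lemma shows that the event just used holds for all large $n$, almost surely. Hence $\Delta(\hat a)\asymp n^{-1/2}\log n$. By Lemma 1, replacing $\delta(\hat a)$ by $\delta_n(\hat a)$ changes each rate by $O\{(\log n/n)^{1/2}\}$, which is of smaller order. ∎

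## Appendix C

Write $\omega^*=(a^*,\delta(a^*))$ and $u(x)=\theta(a^*)^\top x-\delta(a^*)$. We use the following maximal inequality. For a measurable VC-subgraph class of fixed index with envelope $g$, the expected supremum of the centered sample mean is at most $C(\mathbb Eg^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**Lemma 5.** *Assume conditions (1)–(3). Let $\Xi(r)$ be the supremum of $|N_d(\omega)-N_d(\omega^*)|$ over $d\in\{0,1\}$, $0<h\le r$ and $\omega\in\mathcal K$ with $\|\omega-\omega^*\|\le r$. Then $\mathbb E\Xi(r)\le C(r/n)^{1/2}$.*

*Proof.* Consider the functions
$$x\mapsto\Phi[\{\theta(a)^\top x-\delta\}/h]-1\{u(x)>0\}.$$
They form a VC-subgraph class, being monotone transforms of affine functions minus one fixed function. An envelope is
$$g_r(x)=1\{|u(x)|\le Cr(1+\|x\|)\}+\Phi\{-|u(x)|/(2r)\}.$$
Condition (2) gives $\mathbb Eg_r+\mathbb Eg_r^2\le Cr$. Apply the maximal inequality. ∎

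*Proof of Theorem 2.* Fix $\varepsilon>0$. Choose a constant $K$ such that $h\le\bar h=Kn^{-1/2}$ with probability at least $1-\varepsilon$. The maximal inequality with envelope one gives $\sup_{\omega,h}|N_0|=O_P(n^{-1/2})$. Thus there is $r_0=K'n^{-1/2}\ge\bar h$ for which the event
$$\mathcal D=\Big\{\sup_{a\in\mathcal B,\ h\le\bar h}|\delta_n(a)-\delta(a)|\le r_0\Big\}$$
has probability at least $1-\varepsilon$. This event depends only on the controls. All bounds below are uniform over $h\le\bar h$.

Put $\lambda^*=\partial_\delta G_1(\omega^*)/\partial_\delta G_0(\omega^*)$ and $\Lambda=G_1-\lambda^*G_0$. Then $\nabla\Lambda(\omega^*)=0$, $\Lambda\{a,\delta(a)\}=M(a)-\lambda^*t$, and
$$M_n(a)-\lambda^*(t+\alpha)=\int\Lambda\{a,\delta_n(a)+hz\}\phi(z)\,dz+(N_1-\lambda^*N_0)\{a,\delta_n(a)\}.$$
Expand $\Lambda$ in its last argument about $\delta(a)$. On $\mathcal D$, for $r\ge r_0$ and $a\in\mathcal A\cap B(a^*,r)$, this gives
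$$|M_n(a)-M_n(a^*)+\Delta(a)|\le C\{\Xi(Cr)+rr_0\}. \tag{C.1}$$

For part (a), take $r=2^jn^{-1/3}$ with $j\ge1$. If $\mathcal D$ occurs and a maximizer lies at distance between $r/2$ and $r$ from $a^*$, then (B.10) and (C.1) imply $\Xi(Cr)\ge cr^2$. By Lemma 5 and Markov's inequality, this has probability at most $C2^{-3j/2}$. Summing over large $j$ proves (a).

For part (b), the proof of Theorem 1 shows that, with probability tending to one, the iteration does not decrease $M_n$ and steps from $B(a^*,s)$ have length at most $Ch$. Enlarge $K'$ so that $C\bar h\le r_0$ and $P(\|a_0-a^*\|>r_0)\le\varepsilon$.

Put $r_i=2^iRr_0$ for $i=1,\dots,I$, where $R$ and $I$ are constants to be chosen. Let $\mathcal E_i$ be the event that, for every $h\le\bar h$,
$$\max_{r_i\le\|a-a^*\|\le2r_i}M_n(a)<\min_{\|a-a^*\|\le r_0}M_n(a).$$
On $\mathcal E_i$ and the preceding events, the iterates stay in $B(a^*,r_i)$. It therefore suffices to show that $P(\bigcup_i\mathcal E_i)\ge1-4\varepsilon$ for some fixed $I$ and all large $n$.

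Let $\sigma=1/(10\sqrt q)$. For each of the $2q$ signed coordinate vectors $w$, put
$$U_{i,w}=\{x:3\sigma r_i\le u(x)\le4\sigma r_i,\ \|J(a^*)^\top x-\nabla\delta(a^*)+w\|\le\sigma\}.$$
These sets are disjoint and uniformly bounded, and $F_1(U_{i,w})\ge cr_i$. On $\mathcal D$, for $x\in U_{i,w}$ and $a\in B(a^*,2r_i)$,
$$|\theta(a)^\top x-\delta_n(a)-u(x)+w^\top(a-a^*)|\le\sigma\|a-a^*\|+r_0+Cr_i^2.$$
Take $R$ large. On the inner ball $B(a^*,r_0)$, we then have $\theta(a)^\top x-\delta_n(a)\ge\sigma r_i$ for every $w$. At each point of the shell defining $\mathcal E_i$, some $w$ has $w^\top(a-a^*)\ge10\sigma\|a-a^*\|$. For that $w$, we have $\theta(a)^\top x-\delta_n(a)\le-\sigma r_i$.

Let $H_i$ be the equal mixture of the distributions $F_1(\cdot\mid U_{i,w})$. Let $P_i$ be the law of the data when each case is independently replaced by a draw from $H_i$ with probability $\pi_i=A(r_i/n)^{1/2}$, where $A$ is a constant. The resulting criterion is the original criterion, minus the terms of the removed cases, plus those of the added cases. On $\mathcal D$, these three parts behave as follows.

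- By (C.1) and Lemma 5, the original criterion oscillates on $B(a^*,2r_i)$ by at most $C\varepsilon^{-1}(r_i/n)^{1/2}$, except with probability $\varepsilon$.
- By the envelope in Lemma 5, the removed terms have expected oscillation at most $C\pi_ir_i=o(\pi_i)$.
- There are $\{1+o_P(1)\}n_1\pi_i/(2q)$ added cases of each type. Their contribution on the inner ball exceeds that on the shell by at least $\pi_i\{1/(2q)-2\Phi(-\sigma R)-o_P(1)\}$.

Choose $R$ so that $2\Phi(-\sigma R)\le1/(4q)$, and then choose $A$ large. It follows that $P_i(\mathcal E_i)\ge1-3\varepsilon$ for each fixed $i$ and all large $n$.

Finally, the likelihood ratio is
$$Z_i=\frac{dP_i}{dP}=\prod_j\{1+\varphi_i(X_{1j})\},\qquad\varphi_i=\pi_i(dH_i/dF_1-1).$$
We have $\mathbb E\varphi_i=0$ and $\mathbb E\varphi_i^2\le CA^2/n$. Disjointness gives $\mathbb E\varphi_i\varphi_{i'}=-\pi_i\pi_{i'}$ for $i\ne i'$. Thus $\mathbb EZ_i^2\le e^{CA^2}$ and $\mathbb EZ_iZ_{i'}\le1$. The average $\bar Z$ satisfies $\mathbb E(\bar Z-1)^2\le e^{CA^2}/I$, and hence
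$$P\Big(\bigcup_i\mathcal E_i\Big)\ge\frac1I\sum_iP_i(\mathcal E_i)-\mathbb E|\bar Z-1|\ge1-3\varepsilon-(e^{CA^2}/I)^{1/2}.$$
A sufficiently large fixed $I$ completes the proof. ∎
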